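\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refl}{refl}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\def\endstatement{\hfill$\square$}

\title{\LARGE\bf Prediction-Correction Splittings of Arbitrary Order\\ for Nonsmooth Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately one can track the minimizer of a smooth, strongly convex, time-varying cost plus a fixed nonsmooth convex term. With a bounded number of forward-backward or Douglas-Rachford steps per sample, the known error bounds are of first order in the sampling period $\Ts$. We obtain every order when the nonsmooth term is semialgebraic or, more generally, definable in an o-minimal structure. If the gradient of the smooth cost has bounded derivatives of order $p$, an error $O(\Ts^p)$ at every sample costs on average as close to one step per sample as desired. With only two prediction steps in each period, the asymptotic error is $O(\Ts^{p-\eta})$ for any $\eta>0$, and $O(\Ts^p\log^{4p}(1/\Ts))$ in the semialgebraic case. The results are global and need neither a smooth trajectory nor a nondegeneracy condition. For arbitrary convex terms, we show that no deterministic method with a bounded number of proximal calls per sample goes beyond first order.
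\end{abstract}

\begin{keywords}
time-varying optimization, prediction-correction, splitting methods, extrapolation, o-minimal structures
\end{keywords}

\section{Introduction}\label{sec:intro}
We consider the time-varying problem
\begin{equation}\label{eq:problem}
x^*(t)=\argmin_{x\in\R^n}\{f(x;t)+g(x)\},\qquad t\ge0,
\end{equation}
in which $f(\cdot;t)$ is smooth and strongly convex, and the convex function $g$ encodes constraints or a nonsmooth regularizer. Such problems occur in model predictive control, in signal recovery from streaming data and in robotics; see the survey \cite{survey}. The cost is observed at the instants $t_k=k\Ts$. The task is to produce points $x_k$ close to $x_k^*:=x^*(t_k)$ with little computation per sample.

Building on \cite{class,constrained}, Bastianello, Simonetto and Carli \cite{source} apply $P$ steps of a splitting method to a Taylor model of the next cost, and then $C$ steps to the cost itself. Their main result \cite[Th.~2]{source} assumes bounded third derivatives, a small $\Ts$ and an initial point near the trajectory. It gives
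\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\norm{x_k-x_k^*}=O(\zeta(C)\Ts^2)+O(\zeta(P+C)\Ts),
\end{equation}
where $\zeta(j)$ decays geometrically in $j$. For fixed horizons this is a first-order bound. It becomes a second-order one only if $P+C$ grows like $\log(1/\Ts)$.

Later work has not removed this limitation for nonsmooth problems. The extrapolated costs of \cite{extrapolation} improve the model, but finite horizons still leave a first-order term. The budget allocation of \cite{budget} also has a first-order guarantee. The Euler-Newton method of \cite{euler} is of fourth order, but it solves linearized variational inequalities exactly at each sample. Kamijima, Marumo and Takeda \cite{sharp} extrapolate past iterates and reach $O(\Ts^p)$ with a bounded number of gradient steps. They treat unconstrained problems and assume that $x^*$ has a bounded $p$-th derivative. In \eqref{eq:problem}, even the first derivative typically jumps when a constraint becomes active.

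We prove bounds of every order $p$ for \eqref{eq:problem} under one structural hypothesis: $g$ is definable in an o-minimal structure. The function $f$ need not be definable, and $x^*$ may have infinitely many kinks in a bounded interval. Theorem~\ref{th:average} gives the error $O(\Ts^p)$ at an average cost independent of $\Ts$. Theorem~\ref{th:fixed} gives almost the same error with fixed horizons, as in \eqref{eq:old}. For $p=2$ the assumptions on $f$ are those of \cite{source}, and the first-order term disappears. Theorem~\ref{th:lower} shows that a hypothesis on $g$ is necessary.

Several ingredients have a history. Polynomial extrapolation of iterates is used in \cite{sharp}, and sparse extrapolation is the subject of \cite{sparse}. Our forecast of the cost is that of \cite{extrapolation} with a longer stride, and solving problems several periods ahead is familiar in predictive control \cite{advanced}. The derivative bound in Lemma~\ref{lem:regular} is the elementary one behind Yomdin-Gromov parametrizations \cite{gromov,pilawilkie}. The sum over scales in Theorem~\ref{th:defect} follows the pattern of inverse theorems in nonlinear approximation \cite{devore}.

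\paragraph*{Organization} Section~\ref{sec:scheme} presents the assumptions and the algorithms. Section~\ref{sec:convergence} contains the convergence theorems and the estimate on the trajectory that underlies them. Section~\ref{sec:examples} gives examples and the lower bound, and Section~\ref{sec:conclusions} lists open questions. The remaining proofs are in the Appendix.

\paragraph*{Basic definitions} We write $\mathcal S_{m,L}(\R^n)$ for the $m$-strongly convex functions with $L$-Lipschitz gradient, $m>0$, and $\Gamma_0(\R^n)$ for the proper closed convex functions. Logarithms are natural.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^d$, called \emph{definable}, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections, so a set described by a first-order formula in definable sets is definable. Its subsets of $\R$ are the finite unions of points and intervals. A function is definable if the graph of its finite part is. We use three standard facts \cite[Chs.~3, 6, 7]{dries}.
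\begin{itemize}
\item[(O1)] \emph{Choice.} For every definable $Z\subset\R^d\times\R^n$, some definable map selects a point in each nonempty fiber $Z_a=\{x:(a,x)\in Z\}$.
\item[(O2)] \emph{Smoothness.} For each $r\in\mathbb N$, a definable function on $\R$ is $C^r$ outside a finite set.
\item[(O3)] \emph{Uniform finiteness.} If all fibers of a definable set are finite, their cardinalities are bounded.
\end{itemize}

\section{Prediction-Correction and Splittings}\label{sec:scheme}
Throughout, $p\ge2$ is a fixed integer.

\begin{assumption}\label{as:convex}
For every $t\ge0$, $f(\cdot;t)\in\mathcal S_{m,L}(\R^n)$. Moreover, $g\in\Gamma_0(\R^n)$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The map $(x,t)\mapsto\nabla_xf(x;t)$ is $p$ times differentiable, its $p$-th derivative has norm at most $M$, and $\norm{\nabla_{tx}f(x;t)}\le C_0$.
\end{assumption}

\begin{assumption}\label{as:tame}
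The function $g$ is definable in an o-minimal structure.
\end{assumption}

For $p=2$, Assumptions~\ref{as:convex} and~\ref{as:smooth} amount to those of \cite[Th.~2]{source}. Assumption~\ref{as:tame} holds for all semialgebraic $g$. These include the $\ell_1$, group and nuclear norms, total variation, and the indicators of sets given by linear, second-order cone or semidefinite constraints. By \cite{wilkie} it also holds for functions built with exponentials and logarithms, such as entropies and barriers.

\subsection{Prediction-correction}
We predict by extrapolating $q$ past iterates. The nodes are spread out so that past errors are hardly amplified. For integers $q,D\ge1$ and $0\le j<q$, let
$$
d_j=1+Dj^2,\qquad a_j=\prod_{0\le i<q,\ i\ne j}\frac{d_i}{d_i-d_j},
$$
and put $W=d_{q-1}\le Dq^2$. Then $\sum_ja_jy_{k-d_j}$ is the value at $k$ of the polynomial of degree less than $q$ that interpolates the sequence $y$ at the indices $k-d_j$. The \emph{defect} of $y$ is
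$$
\delta_k[y]=\Big\lVert y_k-\sum_{j}a_jy_{k-d_j}\Big\rVert .
$$
For a function of time we take $y_k=y(t_k)$. The defect is a seminorm that vanishes on constants, and it depends only on the values of $y$ on $I_k:=[t_{k-W},t_k]$.

\begin{lemma}\label{lem:weights}
For every $q$, we have $\sum_j|a_j|\le\Lambda:=e^{5/D}$. \endstatement
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Splitting methods}
For $\varphi\in\mathcal S_{m,L}(\R^n)$, let $x_\varphi$ minimize $\varphi+g$. Strong monotonicity gives (see \cite[Th.~3]{source})
\begin{equation}\label{eq:mono}
v\in\nabla\varphi(x)+\partial g(x)\ \Longrightarrow\ \norm{x-x_\varphi}\le\norm v/m .
\end{equation}
Write $\prox_{\rho g}=(I+\rho\partial g)^{-1}$ and $\refl_{\rho g}=2\prox_{\rho g}-I$. The \emph{forward-backward splitting} (FBS), with $0<\rho<2/L$, is described by
\begin{gather*}
\T_\varphi=\prox_{\rho g}\circ(I-\rho\nabla\varphi),\quad \X=I,\quad\sigma=0,\\
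\zeta_0=\max\{|1-\rho m|,|1-\rho L|\}.
\end{gather*}
The \emph{Douglas-Rachford splitting} (DRS), with $\rho>0$, is described by
\begin{gather*}
\T_\varphi=\tfrac12(I+\refl_{\rho\varphi}\circ\refl_{\rho g}),\quad\X=\prox_{\rho g},\quad\sigma=\rho,\\
\zeta_0=\max\Big\{\frac1{1+\rho m},\frac{\rho L}{1+\rho L}\Big\}.
\end{gather*}
In both cases $\T_\varphi$ is a contraction with factor $\zeta_0<1$ \cite{primer,giselsson}. Its fixed point is $x_\varphi-\sigma\nabla\varphi(x_\varphi)$, which the nonexpansive map $\X$ sends to $x_\varphi$. A \emph{step} is one application of $\T_\varphi$.

It therefore suffices to track
$$
z^*(t)=x^*(t)-\sigma\nabla_xf(x^*(t);t).
$$
By \eqref{eq:mono}, $x^*$ is Lipschitz with constant $\nu:=C_0/m$. Hence $z^*$ is Lipschitz with constant $\nu+\sigma(L\nu+C_0)$.

We fix one of the two splittings, a number $\zeta\in(\zeta_0,1)$ and an integer $D>5/\log(1/\zeta)$, so that
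$$
\tau:=\zeta\Lambda<1 .
$$
The letter $c$ denotes positive constants, which may change from line to line. They depend only on these choices and on $g,n,p,m,L,C_0,M$. Constants written $c_q$ may also depend on $q$ and on the exponent $\alpha$ introduced below. None depends on $\Ts$ or on the initial point.

\subsection{Solving the sampled problems}
Algorithm~\ref{alg:adaptive} corrects each prediction until a residual test is passed. We state it for a general sequence of costs $\varphi_k$, $k\ge k_0$, because it also serves as a subroutine.

\begin{algorithm}
\caption{Prediction-correction with a residual test}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require $z_{k_0-1}$, order $q$, tolerance $\eps>0$.
\For{$k=k_0,k_0+1,\ldots$}
\State predict $y^0=\sum_ja_jz_{k-d_j}$ if $k\ge k_0+W$, and $y^0=z_{k-1}$ otherwise
\State observe $\varphi_k$
\State compute $y^i=\T_{\varphi_k}y^{i-1}$ for $i=1,2,\ldots$ until $\norm{y^i-y^{i-1}}\le(1-\zeta)\eps$
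\State set $N_k=i$, $z_k=y^i$ and $x_k=\X z_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cost}
Suppose each $\T_{\varphi_k}$ is a $\zeta$-contraction, with fixed point $\bar z_k$. Then every $N_k$ is finite and $\norm{z_k-\bar z_k}\le\eps$ for all $k\ge k_0$. For every finite set $\mathcal K$ of consecutive indices $k\ge k_0+W$,
$$
\sum_{k\in\mathcal K}(N_k-1)\le cW+c\sum_{k\in\mathcal K}\log\Big(1+\frac{\delta_k[\bar z]}{\eps}\Big).
$$
\endstatement
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Near a kink, Algorithm~\ref{alg:adaptive} may need many steps for one sample. If the number of steps per period is fixed, this work has to be done in advance. For an integer $\ell\ge1$ and $k\ge p\ell$, define the forecast
\begin{equation}\label{eq:forecast}
h_k=\sum_{j=1}^p(-1)^{j-1}\binom pj f(\cdot;t_{k-j\ell}),
\end{equation}
which is known at time $t_{k-\ell}$. The \emph{predictor} is Algorithm~\ref{alg:adaptive} with $\varphi_k=h_k$ and $k_0=p\ell$, started from any point and without the evaluation of $\X$. We denote its iterates by $\hat z_k$. Algorithm~\ref{alg:fixed} runs it at the pace of $P$ steps per period.

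\begin{algorithm}
\caption{Prediction-correction with fixed horizons}\label{alg:fixed}
\begin{algorithmic}[1]
\Require $z_{-1}$, horizons $P$ and $C$, parameters $q,\ell,\eps$.
\For{$k=0,1,\ldots$}
\State // time $t_k$
\State let $y=\hat z_k$ if the predictor has computed it, and $y=z_{k-1}$ otherwise
\State observe $f(\cdot;t_k)$; set $z_k=(\T_{f(\cdot;t_k)})^Cy$ and $x_k=\X z_k$
\State // between $t_k$ and $t_{k+1}$
\State advance the predictor by $P$ steps, pausing earlier if no unfinished index $\le k+\ell$ remains
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
As in \cite{source}, work is measured in steps. In addition, each index needs a linear combination of $q$ vectors and one evaluation of $\X$. No Hessians or time derivatives are used. Algorithm~\ref{alg:adaptive} needs only the current cost. Algorithm~\ref{alg:fixed} stores past costs, $O(p\ell)$ of them after the transient. One of its prediction steps evaluates $p$ past gradients (FBS) or the proximal operator of $h_k$ (DRS).
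\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
The first result bounds the average number of steps.

\begin{theorem}\label{th:average}
Let Assumptions~\ref{as:convex}--\ref{as:tame} hold, and fix $q>p$ and $\alpha\in(1/q,1/p)$. For any $\Ts>0$, any $\lambda>0$ and any initial point, run Algorithm~\ref{alg:adaptive} with $\varphi_k=f(\cdot;t_k)$, $k_0=0$ and $\eps=\lambda\Ts^p$. Then
$$
\norm{x_k-x_k^*}\le\lambda\Ts^p\quad\text{for all }k\ge0,
$$
and
$$
\limsup_{K\to\infty}\frac1K\sum_{k<K}N_k\le1+c_q\lambda^{-\alpha}.
$$
Moreover, $\sum_{W\le k<K}(N_k-1)\le c_q(1+\lambda^{-\alpha}K)$ whenever $\Ts\le1\le K\Ts$. \endstatement
\end{theorem}

\smallskip
The second result has the same error criterion and the same kind of budget as \eqref{eq:old}.

\begin{theorem}\label{th:fixed}
Let Assumptions~\ref{as:convex}--\ref{as:tame} hold, and let $P\ge2$ and $C\ge0$. In each of the following cases there is $\bar T_{\mathrm s}>0$ such that Algorithm~\ref{alg:fixed} satisfies the stated bound for all $\Ts<\bar T_{\mathrm s}$ and all initial points.

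(a) Let $\eta\in(0,1)$, fix $q>2p^2/\eta$, and take $\ell=\lceil\Ts^{-\eta/(2p)}\rceil$ and $\eps=\Ts^{p-\eta}$. Then
$$
\limsup_{k\to\infty}\norm{x_k-x_k^*}\le2\zeta_0^C\,\Ts^{p-\eta}.
$$

(b) Let $g$ be semialgebraic, and take $q=\lceil\log(1/\Ts)\rceil$, $\ell=\lceil\lambda q^4\rceil$ and $\eps=\lambda(\ell\Ts)^p$, where $\lambda$ is a sufficiently large constant. Then
$$
\limsup_{k\to\infty}\norm{x_k-x_k^*}=O\big(\zeta_0^C\,\Ts^p\log^{4p}(1/\Ts)\big).
$$
The constants and $\bar T_{\mathrm s}$ are independent of $P$ and $C$, and depend on $f$ only through $m,L,C_0,M$. \endstatement
\end{theorem}

\begin{remark}
Take $p=2$, so that $f$ is as in \cite{source}. With fixed horizons, the order of the error rises from $\Ts$ in \eqref{eq:old} to $\Ts^{2-\eta}$, or to $\Ts^2$ up to logarithms. For an error $O(\Ts^2)$, the number of steps per sample falls from order $\log(1/\Ts)$ to a constant on average, which approaches one as $\lambda$ grows. No convergence region is needed, and the horizons need not grow with $L/m$.
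\end{remark}

\begin{remark}
The constants depend on $g$ and $n$, in particular through (O3), and we do not make them explicit. The parameters in Theorem~\ref{th:average} and Theorem~\ref{th:fixed}(a) can be chosen without knowing them. In Theorem~\ref{th:fixed}(b) the number of steps per period is fixed, but each extrapolation combines $O(\log(1/\Ts))$ vectors.
\end{remark}

\subsection{Proof of Theorems~\ref{th:average} and~\ref{th:fixed}}
By Lemma~\ref{lem:cost}, a large defect costs only its logarithm. It is thus enough to show that defects much larger than $\Ts^p$ are rare. We do so by approximating $z^*$, on intervals of every length, by curves from a single definable family. This is the central part of the argument, so we give it here. The Appendix derives the two theorems from it.

\begin{definition}
Let $J$ be a compact interval. A map $\gamma:J\to\R^n$ is \emph{$(q,B)$-regular} if there is a set $\Sigma\subset J$ of at most $B$ points, including the endpoints of $J$, with the following property. On each component of $J\setminus\Sigma$, every coordinate of $\gamma$ is $C^{q+1}$, and its derivatives of orders $q$ and $q+1$ each have constant sign (positive, negative or zero).
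\end{definition}

Continuity at the points of $\Sigma$ is not required.

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{as:convex}--\ref{as:tame}, one can assign to each compact interval $J\subset\R_+$ a map $\gamma_J:J\to\R^n$ such that:

(i) $\norm{z^*(t)-\gamma_J(t)}\le c|J|^p$ for all $t\in J$;

(ii) for every $q$, all maps $\gamma_J$, and all differences $\gamma_{J'}-\gamma_J$ on $J'\subset J$, are $(q,B(q))$-regular, where $B(q)$ depends only on $g,n,p,\sigma,q$;

(iii) if $g$ is semialgebraic, then $B(q)\le cq$. \endstatement
\end{lemma}

\begin{proof}
We construct the family first, and then select its members.

\paragraph{The family} Let the parameter $\pi=(Q,\xi,r,\omega)$ consist of a polynomial map $Q:\R^{n+1}\to\R^n$ of degree less than $p$, a point $\xi\in\R^n$ and two real numbers. It ranges over a Euclidean space. Let $Z(\pi,t)$ be the set of $x$ such that
$$
\norm{x-\xi}\le r,\qquad\norm{Q(x,t)+v}\le\omega\ \text{ for some }v\in\partial g(x).
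$$
The subgradient inequality is a first-order formula, so these sets are the fibers of one definable set. By (O1) there is a definable map $X$ with $X(\pi,t)\in Z(\pi,t)$ whenever this set is nonempty. Set $X=0$ elsewhere, and put
$$
G(\pi,t)=X(\pi,t)-\sigma Q(X(\pi,t),t).
$$
The map $G$ is definable and does not depend on $f$.

\paragraph{Approximation} Let $s$ be the left endpoint of $J$. Take $\xi=x^*(s)$, $r=\nu|J|$ and $\omega=M(1+\nu)^p|J|^p/p!$. Let $Q$ be the Taylor polynomial of degree $p-1$ of $\nabla_xf$ at $(\xi,s)$. With this $\pi$, define $\gamma_J=G(\pi,\cdot)$. Taylor's theorem gives
$$
\norm{\nabla_xf(x;t)-Q(x,t)}\le\omega\quad\text{if }\norm{x-\xi}\le r,\ t\in J .
$$
For $t\in J$ it follows that $x^*(t)\in Z(\pi,t)$, so $x:=X(\pi,t)$ also lies in $Z(\pi,t)$. Then $\nabla_xf(x;t)+\partial g(x)$ contains a vector of norm at most $2\omega$, and \eqref{eq:mono} yields $\norm{x-x^*(t)}\le2\omega/m$. Therefore
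$$
\norm{\gamma_J(t)-z^*(t)}\le2(1+\sigma L)\omega/m+\sigma\omega,
$$
which is (i).

\paragraph{Regularity} Let $y$ be a coordinate of $G(\pi,\cdot)$ or of $G(\pi',\cdot)-G(\pi,\cdot)$. Call $t$ singular unless it has a neighborhood on which $y$ is $C^{q+1}$ and both $y^{(q)}$ and $y^{(q+1)}$ have constant sign. By (O2) and o-minimality, the singular points are finitely many. They are the fibers, over $(\pi,\pi')$, of a definable set, so (O3) bounds their number uniformly. This proves (ii). Part (iii) is a degree count, given in the Appendix.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\gamma$ be $(q,B)$-regular on $J$, with values in a ball of radius $A$, and consider the indices $k$ with $I_k\subset J$. All of them satisfy $\delta_k[\gamma]\le cA$. For each $u\ge1$, all but at most $13BWu$ of them satisfy $\delta_k[\gamma]\le cAu^{-q}$. Consequently, for $1/q<\alpha\le1$,
\begin{equation}\label{eq:power}
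\sum_{k:\,I_k\subset J}\delta_k[\gamma]^\alpha\le c_qBA^\alpha .
\end{equation}
\endstatement
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The right side of \eqref{eq:power} does not depend on the number of samples in $J$. This is what allows us to sum over all scales.

\begin{theorem}\label{th:defect}
Let Assumptions~\ref{as:convex}--\ref{as:tame} hold, and let $1/q<\alpha<1/p$. For all $\Ts>0$ and $K\ge1$,
$$
\sum_{W\le k<K}\delta_k[z^*]^\alpha\le c_q\big(K\Ts^{p\alpha}+(K\Ts)^\alpha\big).
$$
\endstatement
\end{theorem}

\begin{proof}
Choose an integer $s$ with $K\le2^s<2K$. For $0\le i\le s$, divide $[0,2^s\Ts]$ into $2^{s-i}$ intervals of length $2^i\Ts$. Let $y_i$ equal $\gamma_J$ on each such interval $J$, using the right-hand interval at common endpoints. Lemma~\ref{lem:approx}(i) gives $\norm{z^*-y_i}\le c(2^i\Ts)^p$. Write
$$
z^*=(z^*-y_0)+\sum_{i=0}^{s-1}(y_i-y_{i+1})+y_s .
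$$
Since $\alpha<1$, the functional $S[y]=\sum_{W\le k<K}\delta_k[y]^\alpha$ is subadditive, and we may treat the terms separately.

By Lemma~\ref{lem:weights}, $S[z^*-y_0]\le c_qK\Ts^{p\alpha}$.

The map $y_i-y_{i+1}$ is bounded by $c(2^i\Ts)^p$, and it is $(q,2^{s-i}B(q))$-regular by Lemma~\ref{lem:approx}(ii). Hence \eqref{eq:power} gives
$$
S[y_i-y_{i+1}]\le c_q2^{s-i}(2^i\Ts)^{p\alpha}\le c_qK\Ts^{p\alpha}\,2^{-i(1-p\alpha)} .
$$
As $p\alpha<1$, the sum of these bounds over $i$ is at most $c_qK\Ts^{p\alpha}$.

Finally, $y_s$ is $(q,B(q))$-regular. Since $z^*$ is Lipschitz, $y_s$ stays within $cK\Ts+c(K\Ts)^p$ of $z^*(0)$. Thus
$$
S[y_s]\le c_q\big((K\Ts)^\alpha+K^{p\alpha}\Ts^{p\alpha}\big),
$$
and $K^{p\alpha}\le K$ completes the proof.
\end{proof}

\section{Examples and a Lower Bound}\label{sec:examples}

\subsection{Scalar examples}
Let $n=1$ and $f(x;t)=\frac12(x-b(t))^2$.

First, take $g=0$ and $b(t)=t$, and run the method of \cite{source} with FBS and $\rho=1/2$. Its Taylor model is exact, and the lag $E_k=t_k-x_k$ obeys $E_{k+1}=2^{-(P+C)}(E_k+\Ts)$. Hence $E_k\to\Ts/(2^{P+C}-1)$. The first-order term in \eqref{eq:old} is therefore a property of that method, even under Assumption~\ref{as:tame}.

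Second, let $g$ be the indicator of $\R_+$, so that $x^*=\max\{b,0\}$. Every simple zero of $b$ is a kink, and a smooth $b$ can have infinitely many in a bounded interval. Our assumptions thus do not make the trajectory piecewise smooth.

Third, take $g=0$ and $b(t)=\Ts^p\sum_{j\ge1}s_j\psi(t/\Ts-2j)$. Here $s_j=\pm1$, and $\psi$ is smooth with support in $(-1,1)$ and $\psi(0)=1$. Assumption~\ref{as:smooth} holds uniformly for $\Ts\le1$. The samples before $t_{2j}$ do not depend on $s_j$. If a deterministic method commits to $x_k$ before observing $f(\cdot;t_k)$, the signs can be chosen one after another so that $|x_{2j}-x^*_{2j}|\ge\Ts^p$ for all $j$. Algorithm~\ref{alg:fixed} with $C=0$ is such a method, and within this class Theorem~\ref{th:fixed}(b) is optimal up to the logarithmic factor.

\subsection{General convex terms}
Let $n=2$ and $f(x;t)=\frac12(x_1^2+3x_2^2)-tx_1$, where the subscripts denote coordinates. This cost satisfies Assumption~\ref{as:smooth} for every $p$. A \emph{proximal method} is a deterministic procedure that knows $f$ and $\Ts$, and accesses $g$ only through calls $(z,\rho)\mapsto\prox_{\rho g}(z)$ with freely chosen arguments. For every $g\in\Gamma_0(\R^2)$ it must produce its outputs in order, each after finitely many calls. Let $Q_K$ be the number of calls made before the $K$-th output.

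\begin{theorem}\label{th:lower}
There is an absolute constant $\theta\in(0,1)$ with the following property. For every proximal method there is a $C^\infty$ convex function $g$ such that, for all rational $\Ts>0$ and all integers $N\ge0$,
$$
\limsup_{K\to\infty}\frac{Q_K}K\le N\ \Longrightarrow\ \limsup_{k\to\infty}\norm{x_k-x_k^*}\ge\theta^{N+1}\Ts .
$$
\endstatement
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

On this one function $g$, an error $O(\Ts^\beta)$ with $\beta>1$ requires $\Omega(\log(1/\Ts))$ calls per sample on average. So Theorems~\ref{th:average} and~\ref{th:fixed} both fail without Assumption~\ref{as:tame}, and no other proximal method restores them.

\section{Conclusions and Future Directions}\label{sec:conclusions}
When the nonsmooth term is definable, the order attainable with boundedly many splitting steps per sample is set by the smoothness of $f$, regardless of the kinks of the trajectory. For arbitrary convex terms it is one.

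The results are theoretical, and we have not tested the algorithms numerically. It remains to find explicit constants for the common regularizers, to lower the power of the logarithm in Theorem~\ref{th:fixed}(b), and to treat noisy observations and time-varying nonsmooth terms.

\appendix

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:weights}}
Put $s=q-1$. We have
$$
a_0=\prod_{i=1}^s\Big(1+\frac1{Di^2}\Big)\le e^{\pi^2/(6D)}.
$$
For $j\ge1$, the factor of $a_j$ with $i=0$ has modulus $1/(Dj^2)$. Therefore
\begin{align*}
|a_j|&\le\frac{a_0}{Dj^2}\prod_{1\le i\le s,\ i\ne j}\frac{i^2}{|i^2-j^2|}\\
&=\frac{a_0}{Dj^2}\cdot\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le\frac{2a_0}{Dj^2}.
\end{align*}
Summing gives $\sum_j|a_j|\le a_0(1+\pi^2/(3D))\le e^{\pi^2/(2D)}\le e^{5/D}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:cost}}
At index $k$, let $b_k=\norm{y^0-\bar z_k}$ and $e_k=\norm{z_k-\bar z_k}$. Contractivity gives $\norm{y^i-y^{i-1}}\le2\zeta^{i-1}b_k$. Put $u=2b_k/((1-\zeta)\eps)$. If $u\le1$ then $N_k=1$, and otherwise $N_k-1\le\lceil\log u/\log(1/\zeta)\rceil$. In both cases
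\begin{equation}\label{eq:steps}
N_k-1\le c\log(1+b_k/\eps).
\end{equation}
We also have $\norm{y^i-\bar z_k}\le\frac\zeta{1-\zeta}\norm{y^i-y^{i-1}}$, and at least one step is taken. Hence $e_k\le\zeta\min\{b_k,\eps\}\le\eps$.

For $k\in\mathcal K$, write $\delta_k=\delta_k[\bar z]$ and $s_k=\sum_j|a_j|e_{k-d_j}$. Then $b_k\le s_k+\delta_k$, so $e_k\le\zeta(s_k+\min\{\delta_k,\eps\})$. Each of the $W$ errors preceding $\mathcal K$ is at most $\eps$. By Lemma~\ref{lem:weights}, with all sums over $\mathcal K$,
\begin{align*}
\sum s_k&\le\Lambda\Big(W\eps+\sum e_k\Big)\\
&\le\Lambda W\eps+\tau\sum s_k+\tau\sum\min\{\delta_k,\eps\}.
\end{align*}
Since $\tau<1$ and $\min\{u,1\}\le2\log(1+u)$ for $u\ge0$, we obtain
$$
\sum s_k/\eps\le cW+c\sum\log(1+\delta_k/\eps).
$$
Now sum \eqref{eq:steps}, using $\log(1+b_k/\eps)\le s_k/\eps+\log(1+\delta_k/\eps)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:approx}(iii)}
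Carry out the construction in the structure of semialgebraic sets, and let $y$ be as in the proof of (ii). Its graph is described by sign conditions on a fixed finite list of polynomials in $(\pi,\pi',t,y)$, of degree at most $d$, say.

Fix the parameters. The graph has empty interior in $\R^2$, so it lies in the union of the zero sets of those polynomials that do not vanish identically in $(t,y)$. Consider their distinct irreducible factors $F$, and remove from $\R$:
\begin{itemize}
\item the discontinuities of $y$;
\item the roots of the factors that depend on $t$ alone;
\item the $t$ for which $(t,y(t))$ is a common zero of two of the other factors, or of one such factor $F$ and $\partial_yF$.
\end{itemize}
By (O3) and B\'ezout's theorem, at most $c$ points are removed. On each remaining interval, one factor satisfies $F(t,y(t))=0$ and $\partial_yF(t,y(t))\ne0$ throughout, so $y$ is analytic there. Implicit differentiation and induction give
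$$
y^{(j)}(t)=\frac{F_j(t,y(t))}{\partial_yF(t,y(t))^{2j-1}},
$$
with a polynomial $F_j$ of degree at most $2jd$. If $F$ divides $F_j$, then $y^{(j)}$ vanishes on the interval. Otherwise it has at most $2jd^2$ zeros, again by B\'ezout's theorem. Taking $j=q$ and $j=q+1$ gives $B(q)\le cq$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:regular}}
After subtracting a constant, we may assume $\norm\gamma\le A$. Then $\delta_k[\gamma]\le(1+\Lambda)A$.

Let $R_k$ be the distance from $I_k$ to $\Sigma$, and suppose $R_k>0$. Take a coordinate $y$ of $\gamma$ and $t\in I_k$. The function $|y^{(q)}|$ is monotone on $(t-R_k,t+R_k)$, so it is at least $|y^{(q)}(t)|$ on one half of this interval. On that half, form a $q$-th difference of $y$ with step $s<R_k/q$. It equals $s^qy^{(q)}(t')$ for some $t'$ in the same half, and its modulus is at most $2^qA$. Letting $s\to R_k/q$ gives
$$
|y^{(q)}(t)|\le A(2q/R_k)^q .
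$$
The Lagrange remainder formula and $q^q\le e^qq!$ now yield
$$
\delta_k[\gamma]\le\sqrt n\,\frac{(W\Ts)^q}{q!}A\Big(\frac{2q}{R_k}\Big)^q\le\sqrt n\,A\Big(\frac{2eW\Ts}{R_k}\Big)^q .
$$
The number of $k$ with $R_k<2eW\Ts u$ is at most $B(4eWu+W+1)\le13BWu$. This proves the second claim.

For \eqref{eq:power}, group the indices according to the least integer $i\ge0$ with $R_k<2^{i+1}\cdot2eW\Ts$. Group $i$ has at most $26BW2^i$ members, each with $\delta_k[\gamma]\le cA2^{-iq}$. The series $\sum_i2^{i(1-q\alpha)}$ converges because $q\alpha>1$. \hfill$\blacksquare$

\section{Proof of Theorems~\ref{th:average} and~\ref{th:fixed}}

\subsection{Average number of steps}
Apply Lemma~\ref{lem:cost} with $\bar z_k=z^*(t_k)$. As $\X$ is nonexpansive, $\norm{x_k-x_k^*}\le\eps=\lambda\Ts^p$. The inequality $\log(1+u)\le u^\alpha/\alpha$ and Theorem~\ref{th:defect} give
$$
\sum_{W\le k<K}(N_k-1)\le c_q+c_q\lambda^{-\alpha}\big(K+(K\Ts)^\alpha\Ts^{-p\alpha}\big).
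$$
The last term is $o(K)$ as $K\to\infty$, and the first $W$ indices take finitely many steps. This gives the bound on the average. If $\Ts\le1\le K\Ts$, then $(K\Ts)^\alpha\Ts^{-p\alpha}\le K\Ts\cdot\Ts^{-1}=K$. Theorem~\ref{th:average} follows. \hfill$\blacksquare$

\subsection{Forecast error}
For Theorem~\ref{th:fixed}, put $H=\ell\Ts$ and $u=\Ts^{-p/q}$. We show that there is a constant $\lambda_0\ge3$, independent of $q,\ell,\eps$ and $\Ts$, such that the conditions
\begin{equation}\label{eq:tuning}
\begin{gathered}
H\le1/\lambda_0,\qquad\eps\ge\lambda_0H^p,\\
\ell\ge\lambda_0B(q)Wu\log(1/\Ts)
\end{gathered}
\end{equation}
imply
\begin{equation}\label{eq:goal}
\norm{x_k-x_k^*}\le2\zeta_0^C\eps\quad\text{for all large }k .
\end{equation}
Note that \eqref{eq:tuning} forces $\log(1/\Ts)\ge1$, $u\ge1$ and $W\le\ell/\lambda_0$.

By \eqref{eq:forecast}, $f(\cdot;t_k)-h_k$ is the $p$-th backward difference of $f$ in time, with step $H$. It is also the difference of two backward differences of order $p-1$. Assumption~\ref{as:smooth} therefore gives, for all $x$,
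\begin{align*}
\norm{\nabla h_k(x)-\nabla_xf(x;t_k)}&\le MH^p,\\
\norm{\nabla^2h_k(x)-\nabla_{xx}f(x;t_k)}&\le2MH^{p-1}.
\end{align*}
The factor $\zeta_0$ is continuous in $(m,L)$, and $\zeta>\zeta_0$. For large $\lambda_0$, the second inequality thus makes $h_k$ strongly convex and $\T_{h_k}$ a $\zeta$-contraction. By the first inequality and \eqref{eq:mono}, the minimizer of $h_k+g$ is within $MH^p/m$ of $x_k^*$. The fixed point $\bar z_k$ of $\T_{h_k}$ then satisfies
\begin{equation}\label{eq:model}
\norm{\bar z_k-z^*(t_k)}\le cH^p .
\end{equation}
With Lemma~\ref{lem:cost}, and for large $\lambda_0$, this gives $\norm{\hat z_k-z^*(t_k)}\le2\eps$. The $C$ correction steps reduce this error by the factor $\zeta_0^C$. So \eqref{eq:goal} holds provided that, for all large $k$, the predictor computes $\hat z_k$ by time $t_k$.

\subsection{Work of the predictor}
Let $N_k$ now count the steps of the predictor. Pauses do not affect these numbers. Take a set $\mathcal K$ of $\ell$ consecutive indices $k\ge k_0+W$. The intervals $I_k$, $k\in\mathcal K$, lie in an interval $J\subset\R_+$ of length at most $2H\le1$. By \eqref{eq:model} and Lemmas~\ref{lem:weights} and~\ref{lem:approx},
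$$
\delta_k[\bar z]\le cH^p+\delta_k[\gamma_J],
$$
and $\gamma_J$ takes its values in a ball of radius $c$.

Apply Lemma~\ref{lem:regular}, noting that $u^{-q}=\Ts^p\le H^p$. All but at most $13B(q)Wu$ indices in $\mathcal K$ have $\delta_k[\bar z]\le cH^p$, and for these $\log(1+\delta_k[\bar z]/\eps)\le c/\lambda_0$. The others have $\delta_k[\bar z]\le c$. Since $\eps\ge\Ts^p$, for them the logarithm is at most $c\log(1/\Ts)$. Lemma~\ref{lem:cost} and \eqref{eq:tuning} give
$$
\sum_{k\in\mathcal K}(N_k-1)\le c\Big(W+\frac\ell{\lambda_0}+B(q)Wu\log\frac1\Ts\Big)\le\frac{3c\ell}{\lambda_0}.
$$
Here $c$ does not depend on $\lambda_0$, so we may fix $\lambda_0$ such that the right side is at most $\ell/2$.

Any $s$ consecutive indices $k\ge k_0+W$ are covered by $\lceil s/\ell\rceil$ such sets. The number of steps they need is therefore at most
\begin{equation}\label{eq:work}
s+\tfrac\ell2\lceil s/\ell\rceil\le\tfrac32s+\tfrac12\ell .
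\end{equation}

\subsection{Convergence proof}
Fix $k\ge k_0$. Let $i\in[k_0,k]$ be the largest index such that the predictor has finished all earlier indices by time $t_{i-\ell}$; the index $k_0$ qualifies. For $i<j\le k$, the forecast $h_j$ is then already available when index $j-1$ is finished. So from time $t_{i-\ell}$ on, the predictor uses all its steps until it finishes index $k$.

Put $s=k-i+1$. Between $t_{i-\ell}$ and $t_k$ the predictor is allowed at least $2(s-1+\ell)$ steps, and
$$
2(s-1+\ell)-\big(\tfrac32s+\tfrac12\ell\big)\ge\tfrac12(s-1)\ge0 .
$$
If $i\ge k_0+W$, then \eqref{eq:work} shows that $\hat z_k$ is ready by time $t_k$. Otherwise the work exceeds the bound \eqref{eq:work} by at most the number of steps spent on the first $W$ indices, which is finite and independent of $k$. In this case $s>k-k_0-W$, so the surplus $(s-1)/2$ covers the excess for large $k$. This proves \eqref{eq:goal}.

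It remains to check \eqref{eq:tuning} for small $\Ts$. In case (a), $H\to0$ and $\eps/H^p\ge2^{-p}\Ts^{-\eta/2}\to\infty$ as $\Ts\to0$. The third condition holds because $B(q)W$ is fixed and $p/q<\eta/(2p)$.

In case (b), we have $u\le e^p$, $W\le Dq^2$ and $B(q)\le cq$. Hence $B(q)Wu\log(1/\Ts)\le cq^4$, and the last two conditions hold when $\lambda$ is large enough. Finally $H=O(\Ts\log^4(1/\Ts))\to0$ and $\eps=O(\Ts^p\log^{4p}(1/\Ts))$. Theorem~\ref{th:fixed} follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:lower}}
We use a resisting oracle in the sense of \cite{nemirovski}. It starts from $g(x)=\frac12\norm x^2$, for which $x^*(t)=(t/2,0)$, and modifies $g$ while the method runs.

At any moment, finitely many indices $k$ of the current run are \emph{active}. Each owns an open disc, of center $\xi$ and radius $r$, on which $\nabla^2g=I$. The center is the minimizer at time $t_k$ for the current $g$. The active discs are disjoint and contain no answer given so far. We modify $g$ only inside active discs. Since $y=\prox_{\rho g}(z)$ is characterized by $y+\rho\nabla g(y)=z$, all earlier answers stay valid.

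\paragraph{Tilts} Fix a smooth function $\psi$, supported in the open unit disc and equal to $1$ on the disc of radius $1/2$. To \emph{tilt} an active disc by a vector $w$ with $\norm w=\kappa r$ is to add
$$
\langle w,x-\xi\rangle\,\psi((x-\xi)/r)
$$
to $g$. We choose the absolute constant $\kappa\le1/4$ so that the Hessian of this term has norm at most $1/2$. Then $g$ stays convex. Within distance $r/2$ of $\xi$, the tilt adds $w$ to $\nabla g$, so the minimizer moves to $\xi-(w_1/2,w_2/4)$. Put $\theta=\kappa/16$.

\paragraph{Calls} Given $(z,\rho)$, let $y$ be the answer for the current $g$. If $y$ is in no active disc, return it. Otherwise, consider the disc that contains it.

If $\norm{y-\xi}\ge\theta r$, make no tilt. If $\norm{y-\xi}<\theta r$, a tilt by $w$ moves the answer to $y-\frac\rho{1+\rho}w$. The number $\frac\rho{1+\rho}$ differs by at least $1/8$ from one of $1/2$ and $1/4$, and we tilt along the corresponding axis. This changes the difference between the answer and the minimizer by at least $\kappa r/8=2\theta r$.

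In both cases the answer now lies in the old disc, at distance at least $\theta r$ from the minimizer. Return it, and replace the disc by the open disc of radius $\theta r$ around the minimizer. The new disc lies within $r/2$ of the old center, so all the properties above are preserved.

\paragraph{Outputs} When the method outputs $x_k$ for an active $k$, consider the tilts by $w=\pm(\kappa r,0)$. They give minimizers at distance $\kappa r$ from each other. Make a tilt for which $\norm{x_k-x_k^*}\ge\kappa r/2$, and deactivate $k$.

\paragraph{Stages} List the pairs $(\Ts,N)$ so that each occurs infinitely often. At stage $j$, take the $j$-th pair and start or resume the run with that sampling period. Choose $k_1\ge1$ beyond the outputs of this run so far, and put $K=(2N+2)k_1$. Activate the indices $k_1\le k<K$, with centers $(t_k/2,0)$ and radius $\Ts/4$. Here $k_1$ is taken so large that these discs miss all earlier answers and discs, from all runs, and lie at distance at least $j$ from the origin.

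The stage ends when $x_{K-1}$ is output, and this happens after finitely many calls. Otherwise the tilts, whose radii decrease geometrically in each disc, would sum in $C^1$. The limit would be a convex function, consistent with all answers, on which the method fails to produce an output.

Let $n_k$ be the number of calls that shrank the disc of index $k$. If $n_k\le N$ for some $k$ of the stage, then
\begin{equation}\label{eq:bad}
\norm{x_k-x_k^*}\ge\frac\kappa2\,\theta^N\frac{\Ts}4\ge\theta^{N+1}\Ts .
\end{equation}
Otherwise $Q_K\ge(N+1)(K-k_1)=(N+\frac12)K$.

The tilts of all stages form a locally finite sum, so the final $g$ is $C^\infty$ and convex. It agrees with all answers and with all the minimizers in \eqref{eq:bad}. If $\limsup Q_K/K\le N$ for a given $\Ts$, the second alternative occurs in only finitely many stages of the pair $(\Ts,N)$. Then \eqref{eq:bad} holds for infinitely many $k$. \hfill$\blacksquare$

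\begin{thebibliography}{99}
\bibitem{survey} A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol. 108, no. 11, 2020.
\bibitem{class} A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, ``A class of prediction-correction methods for time-varying convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 17, 2016.
\bibitem{constrained} A. Simonetto and E. Dall'Anese, ``Prediction-correction algorithms for time-varying constrained optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 65, no. 20, 2017.
\bibitem{source} N. Bastianello, A. Simonetto, and R. Carli, ``Prediction-correction splittings for nonsmooth time-varying optimization,'' arXiv:1903.00298, 2019.
\bibitem{extrapolation} N. Bastianello, R. Carli, and A. Simonetto, ``Extrapolation-based prediction-correction methods for time-varying convex optimization,'' \emph{Signal Process.}, vol. 210, art. 109089, 2023.
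\bibitem{budget} N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, ``Computationally constrained first-order prediction-correction approach for time-varying convex optimization,'' arXiv:2610.38820, 2026.
\bibitem{euler} A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, ``An Euler-Newton continuation method for tracking solution trajectories of parametric variational inequalities,'' \emph{SIAM J. Control Optim.}, vol. 51, no. 3, 2013.
\bibitem{sharp} T. Kamijima, N. Marumo, and A. Takeda, ``A simple yet highly accurate prediction-correction algorithm for time-varying optimization,'' arXiv:2504.05798, 2025.
\bibitem{sparse} Z. Lin, J. Hou, and X. Zeng, ``Optimal prediction-correction algorithm using sparse linear extrapolation for time-varying optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 74, 2026.
\bibitem{advanced} X. Yang and L. T. Biegler, ``Advanced-multi-step nonlinear model predictive control,'' \emph{J. Process Control}, vol. 23, no. 8, 2013.
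\bibitem{gromov} M. Gromov, ``Entropy, homology and semialgebraic geometry,'' \emph{Ast\'erisque}, vol. 145--146, 1987.
\bibitem{pilawilkie} J. Pila and A. J. Wilkie, ``The rational points of a definable set,'' \emph{Duke Math. J.}, vol. 133, no. 3, 2006.
\bibitem{devore} R. A. DeVore, ``Nonlinear approximation,'' \emph{Acta Numer.}, vol. 7, 1998.
\bibitem{dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, no. 4, 1996.
\bibitem{primer} E. K. Ryu and S. Boyd, ``A primer on monotone operator methods,'' \emph{Appl. Comput. Math.}, vol. 15, no. 1, 2016.
\bibitem{giselsson} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas-Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, 2017.
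\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
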